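\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\PR}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Usyn}{U_{\mathrm{syn}}}
\newcommand{\Uasyn}{U_{\mathrm{asyn}}}
\newcommand{\C}{\mathcal{C}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Asynchronous access rules out full zero-error\\
utilization of the many-user OR channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error block coding for the multiple access OR channel
without feedback. Each of $T$ users has its own codebook, and at most
$M$ users are active at a time. We prove that with frame asynchronous
access the utilization is at most $1-\delta$ for all sufficiently large
$M$, even if $T=M$. Here $\delta>0$ is a very small absolute constant.
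With synchronous access, as $M\to\infty$, the best utilization tends to
1 if and only if $T/M\to1$. We also show that for all $T\ge M\ge2$
sufficiently long asynchronous codes reach utilization $0.47$,
identification and synchronization included. Collision channel methods
give $1/\mathrm{e}$ for large $M$.
\end{abstract}

\section{Introduction}

In the OR channel of Cohen, Heller and Viterbi \cite{CHV} each of $T$
users puts a bit $x_j$ into every time slot, and the receiver observes
\[
z=x_1\vee x_2\vee\dots\vee x_T .
\]
A silent user contributes 0, and there is no feedback. At most $M$
users are active in any slot. Access is \emph{synchronous} if their
code words begin together, and (frame) \emph{asynchronous} if a code
word may begin in any slot. The receiver has to find out who is active,
where the code words begin, and which messages they carry.

Gy\H ori \cite{Gyori} studied the first two tasks, known as signature
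coding, and arrived at the same asymptotic upper bound on the code
length for both kinds of access. He also recalled that time sharing
uses the channel fully when the users are synchronous and permanently
active, and described partial activity as a hard open problem. The
agreement of two upper bounds leaves open whether asynchronous access
really costs anything. We answer this question for many users and for
the complete problem, in which messages are sent as well.

Let every user have its own codebook of $2^{nR}$ words of length $n$.
The \emph{utilization} of such a code is $MR$. As in \cite{Gyori}, no
decoding error is allowed. Let $\Usyn(T,M)$ and $\Uasyn(T,M)$ be the
suprema of the utilization over codes of all lengths
(see Definitions \ref{def:syn} and \ref{def:asyn}).

If a small average error probability is tolerated, then $M$
asynchronous users lose nothing. Independent inputs of density
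$1-2^{-1/M}$ give sum rate 1 without time sharing (see, e.g.,
\cite{ZH}), and such rates are achievable asynchronously
\cite{Poltyrev,HH,FK}. Single-user decoding already gives $\ln2$
\cite{CHV,GK}. For zero error one can treat collisions as erasures and
use the protocol sequences of Massey and Mathys \cite{MM}, see also
\cite{BP,AGM}. This gives $(1-1/M)^{M-1}$, which tends to
$1/\mathrm{e}$. We know of no better lower bound on $\Uasyn$ in the
literature, and of no upper bound other than 1.

We prove the following.
\begin{itemize}
\item There is an absolute constant $\delta>0$ such that
$\Uasyn(T,M)\le1-\delta$ for all $T\ge M\ge1/\delta$
(Theorem \ref{thm:asyn}). In contrast, $\Usyn(M,M)=1$.
\item As $M\to\infty$, $\Usyn(T,M)\to1$ if and only if $T/M\to1$
(Theorem \ref{thm:syn}).
\item $\Uasyn(T,M)>0.47$ for all $T\ge M\ge2$
(Theorem \ref{thm:code}).
\end{itemize}
The upper bounds hold even if the receiver is told the active users and
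their delays. The codes of the lower bound need no such help. The value
of $\delta$ given by our proof is extremely small, so the upper bound
is a separation and not a numerical estimate.

\section{Synchronous access}\label{sec:syn}

We identify a binary word of length $n$ with the set of its 1's, a
subset of $[n]=\{1,\dots,n\}$. A \emph{code} consists of nonempty
codebooks $\C_1,\dots,\C_T$ of such words, with rates
$R_j=\frac1n\log_2|\C_j|$. When we speak of utilization, the rates are
assumed equal. Throughout, $X_j$ is uniformly distributed on $\C_j$,
independently for different $j$. Entropies, including the binary
entropy function $h$, are in nats.

\begin{definition}\label{def:syn}
A code is uniquely decodable (UD) of order $M$ for synchronous access
if for every set $I$ of at most $M$ users the map
$(x_j)_{j\in I}\mapsto\bigcup_{j\in I}x_j$ is one-to-one on
$\prod_{j\in I}\C_j$.
\end{definition}

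Call a collection of codebooks \emph{cancellative} if the symmetric
difference of two distinct words of one codebook is never covered by a
union of words of the other codebooks, at most one from each. Any $M$
codebooks of a UD code are cancellative.

When all users draw from one common codebook, as in signature coding,
the utilization is $O(\log M/M)$ by the bound of D'yachkov and Rykov
\cite{DR}, see also Ruszink\'o \cite{Ruszinko} and F\"uredi
\cite{Furedi}. These proofs cover a word by other words of the same
codebook. Time sharing shows that no such bound holds for separate
codebooks. Cancellative pairs of codebooks were introduced by Holzman
and K\"orner \cite{HK}. Their largest sum rate is $\log_2\frac94>1$,
by the construction of Tolhuizen \cite{Tolhuizen} and the recent
converse of Fang and Huang \cite{FH}.

Our main tool says that cancellative codebooks of substantial total
rate must resemble time sharing: a little information about the words
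concentrates their 1's. To state it, let $f_j$ be an arbitrary function
on $\C_j$, and put
\begin{equation}\label{eq:mw}
m_{j,t}=\PR{t\in X_j\mid f_j(X_j)},\qquad
w=\frac1n\sum_jH(f_j(X_j)).
\end{equation}

\begin{definition}\label{def:flat}
Let $A\ge1$ and $0<\eta<1$. A collection of codebooks is
$(A,\eta)$-\emph{flat} if there is a set $F$ of at most $\eta n$ slots
such that, for every choice of the functions $f_j$,
\begin{equation}\label{eq:flat}
\frac1n\sum_{t\in[n]\setminus F}\ \sum_j\E\,m_{j,t}^2\le A(\eta+w).
\end{equation}
\end{definition}

Taking some of the $f_j$ constant shows that a subcollection of an
$(A,\eta)$-flat collection is $(A,\eta)$-flat.

\begin{theorem}\label{thm:flat}
If a collection of codebooks is cancellative and $(A,\eta)$-flat, then
\[
\sum_jR_j\le42\left(\frac{A}{\Lambda(\eta)}\right)^{1/6},
\qquad\text{where}\quad
\Lambda(\eta)=\ln\left(1+\frac13\ln\frac1\eta\right).
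\]
\end{theorem}

The bound depends neither on $n$ nor on the number of codebooks, and it
tends to 0 with $\eta$. Later we show that utilization close to 1
forces flatness with small $\eta$ when time sharing is not available.

The proof has three steps. First we delete from every word what the
other users can cover greedily. The remaining \emph{cores} keep a fixed
share of the entropy, and overlap little however the words are chosen.
Then we generate all cores together, slot by slot in a random order,
making them overlap as much as we can. Finally, flatness shows that
after a fraction $\tau\ge\eta$ of the slots the overlap still grows at
a speed of order at least $1/(\tau\ln(1/\tau))$, unless the cores are
very sparse. The integral of this function diverges at 0.

Below, $H_\Theta$ denotes entropy computed for a fixed value of
$\Theta$.

\begin{lemma}\label{lem:core}
Let the codebooks be cancellative. There is a random variable $\Theta$,
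independent of the $X_j$, which determines a set $J$ of users, a set
$B\subseteq[n]$, and maps $\varphi_j$ on $\C_j$ ($j\in J$) with
$\varphi_j(x)\subseteq x$, such that
\begin{align}
\E\sum_{j\in J}H_\Theta(\varphi_j(X_j))&\ge\frac16\sum_jH(X_j),
\label{eq:ent}\\
\E\sum_{j\in J}|X_j\setminus B|&\le n,\label{eq:weight}
\end{align}
and such that for every value of $\Theta$ and all words $x_j\in\C_j$
\begin{equation}\label{eq:overlap}
\sum_{t=1}^n\left|\{j\in J:\ t\in\varphi_j(x_j)\}\right|^2
\le\sum_{j\in J}|x_j\setminus B|.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Give each user a uniformly random colour from $\{0,1,2\}$ and a
uniformly random reference word from its codebook, all independently.
These choices form $\Theta$. Let $B_i$ be the union of the reference
words of the users of colour 0 other than $i$.

For $x\in\C_i$ and $a\in\{1,2\}$ define $\varphi_i^a(x)$ as follows.
Start with $D=x\setminus B_i$, and visit the users $j\ne i$ of colour
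$a$ in increasing order. At user $j$ take the lexicographically first
$y_j\in\C_j$ that maximizes $|D\cap y_j|$, and replace $D$ by
$D\setminus y_j$. The final set $D$ is $\varphi_i^a(x)$. These maps do
not depend on the colour of $i$.

The pair $(\varphi_i^1(x),\varphi_i^2(x))$ determines $x$. Indeed,
suppose that $x$ and $x'$ give the same pair. Then
$\varphi_i^1(x)\subseteq x'$, so $x\setminus x'$ is covered by $B_i$
and the words of colour 1 chosen for $x$. Likewise
$\varphi_i^2(x')\subseteq x$, so $x'\setminus x$ is covered by $B_i$
and the words of colour 2 chosen for $x'$. No user has supplied two
words, hence $x=x'$. Therefore
\[
H(X_i)\le H_\Theta(\varphi_i^1(X_i))+H_\Theta(\varphi_i^2(X_i)).
\]
The two terms have the same expectation, by the symmetry between the
colours 1 and 2.

Let $J$ be the set of users of colour 1, let $\varphi_i=\varphi_i^1$,
and let $B$ be the union of all reference words of colour 0. Thus
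$B_i=B$ for $i\in J$. The event $i\in J$ has probability $\frac13$ and
is independent of $\varphi_i^1$, which gives (\ref{eq:ent}).

With $q_{j,t}=\frac13\PR{t\in X_j}$, the left side of
(\ref{eq:weight}) equals
\[
\sum_{t=1}^n\sum_iq_{i,t}\prod_{j\ne i}(1-q_{j,t}).
\]
The inner sum is the probability of exactly one success in independent
trials, so it is at most 1.

Finally, let $i,j\in J$ be distinct. By the maximality of $y_j$, the
number of elements deleted from $x_i\setminus B$ at user $j$ is at
least $|\varphi_i(x_i)\cap x_j|$. Adding the undeleted elements, we get
\[
\sum_{j\in J}|\varphi_i(x_i)\cap\varphi_j(x_j)|\le|x_i\setminus B|.
\]
The sum of these inequalities over $i\in J$ is (\ref{eq:overlap}).
\end{IEEEproof}

Write $Y_j=\varphi_j(X_j)$ for $j\in J$. Let $\pi$ be a uniformly
random permutation of $[n]$, independent of everything else, and let
$S_k=\{\pi(1),\dots,\pi(k)\}$. For $k\in[n]$ and $0\le u\le1$ define
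\begin{align*}
\mu_{j,k}&=\PR{\pi(k)\in Y_j\mid\Theta,\ \pi,\ Y_j\cap S_{k-1}},\\
G_k(u)&=\E\left|\{j\in J:\ \mu_{j,k}>u\}\right|,\qquad
Q_k=\int_0^1G_k(u)^2\,du.
\end{align*}
The slot $\pi(k)$ is uniformly distributed, so for every $k$
\begin{equation}\label{eq:gamma}
\int_0^1G_k(u)\,du=\E\sum_{j\in J}\mu_{j,k}
=\frac1n\,\E\sum_{j\in J}|Y_j|=:\gamma .
\end{equation}
By (\ref{eq:weight}) and (\ref{eq:overlap}) we have $\gamma\le1$.

The next proof uses the sequential quantile coupling of Rosenblatt
\cite{Rosenblatt} and Knothe \cite{Knothe}. Combining a sequential
coupling with the chain rule is an idea familiar from the work of
Marton \cite{Marton}.

\begin{lemma}\label{lem:coupling}
$Q_1+\dots+Q_n\le n$.
\end{lemma}

\begin{IEEEproof}
Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$, and
independent of $\Theta$ and $\pi$. Given $\Theta$ and $\pi$, build sets
$\hat Y_j$ ($j\in J$) in $n$ steps. In step $k$ let $\hat\mu_{j,k}$ be
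the value of $\mu_{j,k}$ corresponding to the set
$\hat Y_j\cap S_{k-1}$ already built. Put $\pi(k)$ into $\hat Y_j$ if
and only if $\xi_k<\hat\mu_{j,k}$. All users share the same $\xi_k$.

Given $\Theta$ and $\pi$, each $\hat Y_j$ has the distribution of
$Y_j$. Hence we can write $\hat Y_j=\varphi_j(\hat X_j)$ with
$\hat X_j$ uniform on $\C_j$. The words $\hat X_j$ are dependent.
However, (\ref{eq:overlap}) holds for all words, and (\ref{eq:weight})
involves only their individual distributions. So with
$\nu_k(u)=|\{j\in J:\hat\mu_{j,k}>u\}|$ we have
\[
\sum_{k=1}^n\E\,\nu_k(\xi_k)^2\le n.
\]
The function $\nu_k$ is independent of $\xi_k$, and
$\E\,\nu_k(u)=G_k(u)$. Thus
$\E\,\nu_k(\xi_k)^2=\int_0^1\E\,\nu_k(u)^2\,du\ge Q_k$.
\end{IEEEproof}

\begin{lemma}\label{lem:info}
For $0\le r\le n$ let
$I_r=\frac1n\E\sum_{j\in J}H_{\Theta,\pi}(Y_j\cap S_r)$. If $\tau=r/n$
and $0<a\le1$, then
\[
I_r\le\tau\gamma\ln\frac1a+\sqrt{2a\tau}.
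\]
\end{lemma}

\begin{IEEEproof}
By the chain rule, $nI_r=\sum_{k\le r}\E\sum_{j\in J}h(\mu_{j,k})$.
Since
$h(\mu)=\int_0^\mu\ln\frac{1-u}u\,du\le\int_0^\mu\ln\frac1u\,du$,
\begin{align*}
\E\sum_{j\in J}h(\mu_{j,k})
&\le\int_0^1G_k(u)\ln\frac1u\,du\\
&\le\gamma\ln\frac1a+\int_0^aG_k(u)\ln\frac au\,du
\ \le\ \gamma\ln\frac1a+\sqrt{2aQ_k}.
\end{align*}
Here we used (\ref{eq:gamma}), the Cauchy--Schwarz inequality and
$\int_0^a\ln^2(a/u)\,du=2a$. By Lemma \ref{lem:coupling},
$\sum_{k\le r}\sqrt{Q_k}\le\sqrt{rn}$, and the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:flat}]
If $\gamma=0$, then all rates are 0 by (\ref{eq:ent}), so let
$\gamma>0$. Lemma \ref{lem:info} with $r=n$ and $a=\gamma^2$, together
with (\ref{eq:ent}), gives
\begin{equation}\label{eq:rate}
\frac{\ln2}6\sum_jR_j\le2\gamma\ln\frac1\gamma+\sqrt2\,\gamma
\le\left(\frac4{\mathrm{e}}+\sqrt2\right)\sqrt\gamma\le3\sqrt\gamma .
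\end{equation}
It remains to bound $\gamma$. Lemma \ref{lem:info} with $a=\tau$ gives
\[
I_r\le g(r/n),\qquad\text{where}\quad
g(\tau)=\tau\left(2+\ln\frac1\tau\right),\quad g(0)=0.
\]
The function $g$ is increasing on $[0,1]$.

Let $F$ be the set in Definition \ref{def:flat}, and let
$\gamma'=\frac1n\E\sum_{j\in J}|Y_j\setminus F|$. By
(\ref{eq:weight}), (\ref{eq:overlap}) and the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:exc}
\gamma-\gamma'=\frac1n\,\E\sum_{t\in F}|\{j\in J:t\in Y_j\}|
\le\frac1n\sqrt{|F|\,n}\le\sqrt\eta .
\end{equation}
We claim that $\gamma'^{\,3}\le4A/\Lambda(\eta)$, and may assume
$\gamma'>0$. Put
\begin{align*}
G'_k(u)&=\E\left[\mathbf 1_{\{\pi(k)\notin F\}}
\left|\{j\in J:\mu_{j,k}>u\}\right|\right],\\
v_k&=\E\Big[\mathbf 1_{\{\pi(k)\notin F\}}\sum_{j\in J}\mu_{j,k}^2\Big]
=\int_0^12u\,G'_k(u)\,du .
\end{align*}
Then $G'_k\le G_k$, $\int_0^1G'_k=\gamma'$ and $0<v_k\le\gamma'$.
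Splitting the integral of $G'_k$ at $u_0=v_k/\gamma'$, we find
\[
\gamma'\le\sqrt{u_0Q_k}+\frac{v_k}{2u_0}
=\sqrt{\frac{v_kQ_k}{\gamma'}}+\frac{\gamma'}2,
\]
that is,
\begin{equation}\label{eq:Qlow}
Q_k\ge\frac{\gamma'^{\,3}}{4v_k}.
\end{equation}

Now we use flatness to bound $v_k$. Fix $\Theta$ and $\pi$. Let
$f_j(x)=\varphi_j(x)\cap S_{k-1}$ for $j\in J$, and let $f_j$ be
constant for $j\notin J$. As $Y_j\subseteq X_j$,
\[
m_{j,t}\ge\tilde m_{j,t}:=
\PR{t\in Y_j\mid\Theta,\ \pi,\ Y_j\cap S_{k-1}}\qquad(j\in J).
\]
Averaging (\ref{eq:flat}) over $\Theta$ and $\pi$ yields
\[
\frac1n\sum_{i=1}^n\E\Big[\mathbf 1_{\{\pi(i)\notin F\}}
\sum_{j\in J}\tilde m_{j,\pi(i)}^2\Big]\le A(\eta+I_{k-1}).
\]
The terms with $i\ge k$ all equal $v_k$, by symmetry. If $i<k$, then
$\tilde m_{j,\pi(i)}$ is the indicator of $\pi(i)\in Y_j$, so the term
equals $\gamma'\ge v_k$. Hence
\begin{equation}\label{eq:vk}
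v_k\le A\left(\eta+g\left(\tfrac{k-1}n\right)\right).
\end{equation}

From Lemma \ref{lem:coupling}, (\ref{eq:Qlow}), (\ref{eq:vk}) and the
monotonicity of $g$,
\[
1\ge\frac1n\sum_{k=1}^nQ_k
\ge\frac{\gamma'^{\,3}}{4A}\int_0^1\frac{d\tau}{\eta+g(\tau)}
\ge\frac{\gamma'^{\,3}}{4A}\int_\eta^1
\frac{d\tau}{\tau\left(3+\ln\frac1\tau\right)}
=\frac{\gamma'^{\,3}}{4A}\,\Lambda(\eta).
\]
This proves the claim. Since $\Lambda(\eta)\le1/\eta$ and $A\ge1$, we
also have $\sqrt\eta\le(A/\Lambda(\eta))^{1/3}$. Thus (\ref{eq:exc})
gives $\gamma\le(4^{1/3}+1)(A/\Lambda(\eta))^{1/3}$. The theorem
follows from (\ref{eq:rate}), because
$18\,(4^{1/3}+1)^{1/2}/\ln2<42$.
\end{IEEEproof}

Flatness will be derived from the following fact. If the output bit is
almost fair even after some side information is given, then the input
probabilities hardly fluctuate.

\begin{lemma}\label{lem:var}
Let $\zeta_1,\dots,\zeta_T$ be independent random variables with values
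in $[0,1]$. Put $\Pi=\prod_j(1-\zeta_j)$, $a=\E\,\Pi$ and
$\Delta=\ln2-\E\,h(\Pi)$. Then
\[
2\left(a-\tfrac12\right)^2+2a^2\sum_j\Var\zeta_j\le\Delta .
\]
\end{lemma}

\begin{IEEEproof}
Pinsker's inequality gives
$\Delta\ge2\E(\Pi-\frac12)^2=2(a-\frac12)^2+2\Var\Pi$. With
$a_j=1-\E\zeta_j$,
\[
\Var\Pi=\prod_j\left(a_j^2+\Var\zeta_j\right)-\prod_ja_j^2
\ge\sum_j\Var\zeta_j\prod_{i\ne j}a_i^2\ge a^2\sum_j\Var\zeta_j .
\]
\end{IEEEproof}

\begin{theorem}\label{thm:syn}
For every $\kappa>0$ there are $\delta_\kappa>0$ and $M_\kappa$ such
that
\[
\Usyn(T,M)\le1-\delta_\kappa\qquad
\text{if }M\ge M_\kappa\text{ and }T\ge(1+\kappa)M.
\]
Consequently, if $T\ge M$ and $M\to\infty$, then $\Usyn(T,M)\to1$ if
and only if $T/M\to1$.
\end{theorem}

\begin{IEEEproof}
Time sharing gives $\Usyn(T,M)\ge M/T$, so it is enough to prove the
first statement. We may assume $\kappa\le1$. If the statement fails,
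then there is a sequence of UD codes with $M\to\infty$ and $MR\to1$.
After deleting users we have $T=\lceil(1+\kappa)M\rceil\le2M$.

Let the set $I$ of active users contain each user independently with
probability $\alpha=(M-M^{2/3})/T$. For large $M$ we have
$\frac13\le\alpha\le\frac1{1+\kappa}$, so
$\alpha(1-\alpha)\ge\kappa/6$. By Chebyshev's inequality,
$M-2M^{2/3}\le|I|\le M$ with probability tending to 1. For such an $I$
the output $Z=\bigcup_{j\in I}X_j$ determines the words sent. Hence
\[
H(Z\mid I)\ge(\ln2-\varepsilon)n,
\]
where $\varepsilon>0$ tends to 0 along the sequence.

Take any functions $f_j$, let $W=(f_j(X_j))_j$, and use the notation
(\ref{eq:mw}). Write $Z_t$ for the output bit in slot $t$, and put
$\Delta_t=\ln2-H(Z_t\mid I,W)\ge0$. Since
$\sum_tH(Z_t\mid I,W)\ge H(Z\mid I)-H(W)$,
\begin{equation}\label{eq:def}
\sum_{t=1}^n\Delta_t\le(\varepsilon+w)n.
\end{equation}
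We have $\PR{Z_t=0\mid I,W}=\prod_j(1-\zeta_{j,t})$, where the
variables $\zeta_{j,t}=\mathbf 1_{\{j\in I\}}m_{j,t}$ are independent
for different $j$. So Lemma \ref{lem:var} applies in every slot, and
the mean $a_t=\PR{Z_t=0}$ does not depend on the $f_j$.

Let $F=\{t:a_t<\frac14\}$. By Lemma \ref{lem:var},
$\Delta_t>\frac18$ for $t\in F$. Thus (\ref{eq:def}) with constant
functions $f_j$ gives $|F|\le8\varepsilon n$. For $t\notin F$ and
arbitrary $f_j$, the same lemma gives
\[
8\Delta_t\ge\sum_j\Var\zeta_{j,t}
\ge\alpha(1-\alpha)\sum_j\E\,m_{j,t}^2 .
\]
By (\ref{eq:def}) the codebooks are $(48/\kappa,8\varepsilon)$-flat.
Theorem \ref{thm:flat}, applied to $M$ of them, shows that $MR\to0$.
This is a contradiction.
\end{IEEEproof}

\section{Asynchronous access}\label{sec:asyn}

A \emph{schedule} is a finite set of pairs $(j,s)$. Such a pair means
that user $j$ sends a code word in the slots $s+1,\dots,s+n$. The
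schedule is \emph{admissible} if words of the same user do not overlap
and every slot belongs to at most $M$ words.

\begin{definition}\label{def:asyn}
A code is UD of order $M$ for asynchronous access if, for every
admissible schedule, the schedule and the channel output together
determine all the words sent. It is \emph{self-synchronizing} if, in
addition, the output alone determines the admissible schedule.
\end{definition}

We define $\Uasyn(T,M)$ by UD codes. Clearly
$\Uasyn(T,M)\le\Usyn(T,M)\le1$. Our main theorem also covers unequal
rates. It says that near full utilization almost all of the traffic
must belong to users whose rates are not small.

\begin{theorem}\label{thm:asyn}
Let $0<\varepsilon\le\frac18$. If a code for $M$ users is UD of order
$M$ for asynchronous access and $R_1+\dots+R_M\ge1-\varepsilon$, then
\begin{equation}\label{eq:main}
\sum_{j:\,R_j\le\varepsilon}R_j\le
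60\left(\ln\left(1+\frac16\ln\frac1\varepsilon\right)\right)^{-1/6}
+2\sqrt\varepsilon .
\end{equation}
In particular, there is an absolute constant $\delta>0$ such that
\[
\Uasyn(T,M)\le1-\delta\qquad\text{for all }T\ge M\ge1/\delta .
\]
\end{theorem}

\begin{IEEEproof}
Schedules in which all words begin together show that the codebooks are
cancellative. To obtain flatness we use random delays.

Let $d=(d_1,\dots,d_M)$ have independent components, uniform on
$\{0,\dots,n-1\}$. User $j$ sends $K$ independent, uniformly chosen
code words in the slots $d_j+1,\dots,d_j+Kn$. Let $Z$ be the output in
the slots $1,\dots,(K+1)n$. By unique decodability,
\[
H(Z\mid d)=Kn\ln2\sum_jR_j\ge Kn(\ln2-\varepsilon).
\]
Take any functions $f_j$, and use the notation (\ref{eq:mw}). Let $W$
list, for every $j$, the values of $f_j$ on the $K$ words of user $j$.
Then $H(W)=Knw$, so
\begin{equation}\label{eq:stream}
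\sum_{t=1}^{(K+1)n}H(Z_t\mid d,W)\ge Kn(\ln2-\varepsilon-w).
\end{equation}

In a slot $t$ with $n<t\le Kn$ all users are transmitting. The position
$s_j$ of this slot within the current word of user $j$ is uniform on
$[n]$ and independent of that word. Therefore $\PR{Z_t=0\mid d,W}$ is
distributed as $\prod_j(1-\zeta_j)$, where the variables
$\zeta_j=m_{j,s_j}$ are independent and
\[
\E\zeta_j=p_j:=\frac1n\E|X_j|,\qquad
\E\zeta_j^2=\frac1n\sum_{s=1}^n\E\,m_{j,s}^2 .
\]
This distribution depends neither on $t$ nor on $K$. The other $2n$
slots contribute at most $2n\ln2$ to (\ref{eq:stream}). Letting
$K\to\infty$, we see that $\Delta\le\varepsilon+w$ in Lemma
\ref{lem:var}.

The number $a=\prod_j(1-p_j)$ does not depend on the $f_j$. For
constant functions the lemma gives
$2(a-\frac12)^2\le\varepsilon\le\frac18$. Hence $a\ge\frac14$ and
$\sum_jp_j\le\ln4<2$. For arbitrary functions the lemma now gives
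$\sum_j\Var\zeta_j\le8(\varepsilon+w)$.

Let $I=\{j:p_j\le\sqrt\varepsilon\}$, and take $f_j$ constant for
$j\notin I$. Then
\[
\sum_{j\in I}\E\zeta_j^2\le8(\varepsilon+w)+\sum_{j\in I}p_j^2
\le8(\varepsilon+w)+2\sqrt\varepsilon\le8(\sqrt\varepsilon+w).
\]
So the codebooks of $I$ are $(8,\sqrt\varepsilon)$-flat, with $F$
empty. By Theorem \ref{thm:flat}, their total rate is at most the first
term on the right of (\ref{eq:main}). There are fewer than
$2/\sqrt\varepsilon$ users outside $I$, and those among them with
$R_j\le\varepsilon$ have total rate at most $2\sqrt\varepsilon$. This
proves (\ref{eq:main}).

Choose $0<\delta\le\frac18$ so that the right side of (\ref{eq:main})
is less than $\frac12$ for $\varepsilon=\delta$. Suppose that
$T\ge M\ge1/\delta$ and that some UD code has $MR\ge1-\delta$. Then
$R\le1/M\le\delta$. Applying (\ref{eq:main}) to $M$ of the users gives
$MR<\frac12$, a contradiction.
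\end{IEEEproof}

\section{Codes for asynchronous access}\label{sec:code}

In the collision channel, a slot used by two users is lost. In the OR
channel we can save about half a bit from it, even in the worst case.

\begin{theorem}\label{thm:code}
Let $T\ge M\ge2$ and $0<\alpha<1$ be fixed. There are
self-synchronizing UD codes of order $M$ for asynchronous access whose
utilization comes arbitrarily close to
\begin{equation}\label{eq:ach}
M\alpha(1-\alpha)^{M-1}+\frac12\binom M2\alpha^2(1-\alpha)^{M-2}.
\end{equation}
Moreover, for all $T\ge M\ge2$, such codes show that
\[
\Uasyn(T,M)\ge\frac{1+\sqrt5}2\,\mathrm{e}^{1-\sqrt5}>0.47 .
\]
\end{theorem}

For $M=2$ and $\alpha=\frac23$ the value of (\ref{eq:ach}) is
$\frac23$, against $\frac12$ for the collision channel.

The construction combines known ideas. The users follow periodic
protocol sequences, as in \cite{MM}. Each message is split into layers
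that are decoded one after the other, as in rate splitting
\cite{GRUW}. A layer is a two-level concatenated code \cite{BZ}, whose
inner code comes from the information set argument of Tolhuizen
\cite{Tolhuizen}. The schedule is found with random signatures and the
sliding window rule of \cite{Gyori}.

Fix an integer $L\ge1$ and
$0<\varepsilon<\frac12(1-\alpha)^{M-1}$, and put
\[
\rho_\ell=(1-\alpha)^{M-1}
+(M-1)\frac{(\ell-1)\alpha}L(1-\alpha)^{M-2}-2\varepsilon
\qquad(\ell=1,\dots,L).
\]
We then choose, in this order, a large block length $b$, large distinct
primes $P_1,\dots,P_T$, a small number $q>0$, and a large multiple $n$
of $P=P_1\cdots P_T$.

A word of user $j$ consists of $n/P_j$ periods of length $P_j$. A
period starts with $L$ \emph{runs}, each made of
$\lfloor\alpha P_j/(Lb)\rfloor$ \emph{blocks} of $b$ slots. The
$\ell^{\text{th}}$ run belongs to \emph{layer} $\ell$. The other slots
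of the period are \emph{idle}. Let $N_j$ be the number of blocks in one
layer of a word. Then $bN_j/n\to\alpha/L$ as the primes grow, and we
assume $N_j\ge\alpha n/(2Lb)$. A code word is the union of \emph{data}
written in the blocks and of a fixed \emph{signature}
$\Sigma_j\subseteq[n]$.

We shall use the following observation twice. In an admissible schedule
at most $2M$ words meet a given window of $n$ slots, since each of them
contains its first or its last slot. They cut the window into at most
$2M+1$ intervals, on each of which the set of words being sent is
fixed. Apart from at most $(2M+1)P$ slots, these intervals can be
divided into \emph{stretches} of $P$ consecutive slots. For a uniformly
random slot of a stretch, the positions within the periods of the words
being sent are independent and uniform, by the Chinese remainder
theorem.

\begin{lemma}\label{lem:sig}
For large $n$ there are signatures with $|\Sigma_j|\le2qn$ such that,
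for every admissible schedule and all data, the output covers
$\Sigma_j+s$ if and only if $(j,s)$ is in the schedule.
\end{lemma}

\begin{IEEEproof}
The ``if'' part always holds. Let the signature bits be independent,
each equal to 1 with probability $q$. By translation we may take $s=0$.
Fix $j$, and fix the users and starting times of the words meeting
$[n]$ in a schedule that does not contain $(j,0)$. There are at most
$T(2nT+1)^{2M}$ possibilities.

By the observation above, at least $(1-\alpha)^M(n-(2M+1)P)$ slots
$t\in[n]$ are idle in all words being sent. For such a $t$, consider
the event that $t\in\Sigma_j$ and the output in slot $t$ is 0. It
requires bit $t$ of $\Sigma_j$ to be 1, and at most $M$ further
signature bits to be 0. These differ from the first bit because $(j,0)$
is not in the schedule. So the event has probability at least
$q(1-q)^M$.

At most two words of any user meet $[n]$, so a signature bit occurs in
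at most three of these events. Hence we can greedily select a fraction
at least $1/(2M+3)$ of the events that involve disjoint sets of bits.
The probability that none of them occurs is exponentially small in $n$.
So is the probability that $|\Sigma_j|>2qn$. The union bound completes
the proof.
\end{IEEEproof}

Consider a block of layer $\ell$ in a transmitted word, and suppose
that no 1 of any transmitted signature falls into it. The block is
\emph{free} if all other words being sent are idle on it. It is
\emph{shared} if it lies inside one run of another word, that run
belongs to a layer below $\ell$, and all remaining words being sent are
idle on it.

\begin{lemma}\label{lem:count}
If the primes are large, $q$ is small and $n$ is large, then the
following holds in every admissible schedule. In layer $\ell$ of a word
of user $j$, at least $\rho_1N_j$ blocks are free, and at least
$(\rho_\ell+\varepsilon)N_j$ blocks are free or shared.
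\end{lemma}

\begin{IEEEproof}
Take a stretch of the given word in which $r\le M-1$ other words are
being sent, and a random slot of layer $\ell$ in it. As the primes
grow, the probability that all other words are idle tends to
$(1-\alpha)^r$. The probability that all are idle, except possibly one
which is in a layer below $\ell$, tends to
\[
(1-\alpha)^r+r\,\frac{(\ell-1)\alpha}L(1-\alpha)^{r-1}.
\]
A further word can only destroy these events. So the two limits are
smallest for $r=M-1$, where they equal $\rho_1+2\varepsilon$ and
$\rho_\ell+2\varepsilon$.

To pass from slots to blocks, discard the blocks that contain a slot
outside the stretches, an endpoint of a run of another word, or a 1 of
a signature. Their number is at most
\[
(2M+1)P+\frac{4MLn}{\min_iP_i}+4Mqn,
\]
which we can make smaller than $\varepsilon N_j/4$. The slots outside
the stretches are likewise fewer than $\varepsilon bN_j/4$. On each
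remaining block, each of the two events holds in all slots or in none.
So the lemma holds once the two probabilities are within
$\varepsilon/2$ of their limits.
\end{IEEEproof}

\begin{lemma}\label{lem:inner}
Let $k=\lfloor(\frac12-\varepsilon)b\rfloor$ and
$\beta=2^{-\varepsilon b/2}+\mathrm{e}^{-\varepsilon^2b/2}$. If
$\beta<1$, then there is a $k$-dimensional subspace
$V\subseteq\mathbb F_2^b$ such that at most $\beta2^b$ vectors
$y\in\{0,1\}^b$ cover a nonzero element of $V$.
\end{lemma}

\begin{IEEEproof}
Take a uniformly random linear map $\mathbb F_2^k\to\mathbb F_2^b$. If
$y$ has at least $(1-\varepsilon)b/2$ zeros, then it covers the image
of some nonzero vector with probability at most
$2^{k-(1-\varepsilon)b/2}\le2^{-\varepsilon b/2}$. By Hoeffding's
inequality, the other vectors $y$ form a fraction at most
$\mathrm{e}^{-\varepsilon^2b/2}$. So for some map at most $\beta2^b$
vectors cover the image of a nonzero vector. As $\beta<1$, this map is
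injective. Let $V$ be its image.
\end{IEEEproof}

Call $y$ \emph{bad} if it covers a nonzero element of $V$. We take $b$
so large that $4M\beta\le\varepsilon\alpha/(2Lb)$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:code}]
Over an alphabet of size $Q$, at most $2^NQ^{(1-\rho)N}$ sequences of
length $N$ agree with a given one in at least $\rho N$ positions. So
the greedy algorithm finds at least $2^{-N}Q^{\rho N}$ sequences, any
two of which agree in fewer than $\rho N$ positions. Call such a set a
$\rho$-code.

Write $\mathbb F_2^b=V'\oplus V$. The data in the $i^{\text{th}}$ block
of layer $\ell$ of user $j$ is
\[
u_i+v_i+c_i\qquad(i=1,\dots,N_j).
\]
Here $(u_i)$ is taken from a $\rho_1$-code over $V'$, and $(v_i)$ from
a $\rho_\ell$-code over $V$. These $2L$ sequences form the message. The
offsets $c_i\in\mathbb F_2^b$ are fixed for each user, layer and block.

A \emph{bad segment} of a word is a set of $b$ consecutive slots of a
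run on which the data is bad. If the offsets are independent and
uniform, then the data bits of every message are independent and fair.
So the offsets can be fixed in such a way that the average number of
bad segments per message is at most $\beta n$. We keep the messages
with at most $2\beta n$ bad segments, which are at least half of all.

Call a shared block \emph{useful} if the data of the other word on it
is not bad. In any word at most $4M\beta n\le\varepsilon N_j$ shared
blocks fail to be useful. By Lemma \ref{lem:count}, at least
$\rho_\ell N_j$ blocks of layer $\ell$ are free or useful.

The receiver first finds the schedule by Lemma \ref{lem:sig}, and so
knows which blocks are free and which are shared. Suppose that it has
decoded the layers below $\ell$ of all words, and consider layer $\ell$
of a word of user $j$. A free block reveals both $u_i$ and $v_i$. There
are at least $\rho_1N_j$ free blocks, so the whole sequence $(u_i)$ is
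determined. On a shared block the data $y$ of the other word is already
known, so the receiver can tell whether the block is useful. The output
shows $u_i+v_i+c_i$, and hence $v_i$, on the zeros of $y$. Two
candidates for $v_i$ would differ by a nonzero element of $V$ covered
by $y$. Thus $v_i$ is determined on every useful block. At least
$\rho_\ell N_j$ of the $v_i$ are now known, and they determine the
rest. By induction on $\ell$, all messages are recovered. In
particular, distinct messages give distinct code words.

The rates satisfy
\[
R_j\ge\frac{bN_j}n\sum_{\ell=1}^L
\left(\rho_1+\frac kb(\rho_\ell-\rho_1)-\frac2b\right)-\frac1n .
\]
For small $\varepsilon$, large $L$, and the other parameters chosen as
above, the right side is arbitrarily close to
\[
\alpha(1-\alpha)^{M-1}+\frac{M-1}4\alpha^2(1-\alpha)^{M-2}.
\]
Reducing the codebooks to a common size gives (\ref{eq:ach}).

If $\alpha=\lambda/M$ and $M\to\infty$, then (\ref{eq:ach}) tends to
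$\lambda(1+\lambda/4)\mathrm{e}^{-\lambda}$. For $\lambda=\sqrt5-1$
this is $\frac{1+\sqrt5}2\mathrm{e}^{1-\sqrt5}=0.47007\ldots$ Finally,
a code of order $rM$ for $rT$ users gives a code of order $M$ for $T$
users: each new user sends the union of simultaneous words of $r$ old
users. This preserves unique decodability, self-synchronization and the
utilization. Letting $r\to\infty$ proves the last claim for all
$T\ge M\ge2$.
\end{IEEEproof}

\section{Conclusions}

With zero-error block codes, a growing number of users of equal rate
can approach full utilization of the OR channel exactly when time
sharing does so: access must be synchronous and $T/M$ must tend to 1.
For asynchronous access we have
\[
0.47<\Uasyn(T,M)\le1-\delta\qquad(T\ge M\ge1/\delta),
\]
whereas utilization 1 is possible for $T=M$ if either synchronous
access or a small error probability is granted.

The constant $\delta$ obtained from (\ref{eq:main}) has the form
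$\exp(-\exp(C))$ with a very large $C$, so the gap between the two
bounds remains wide. We have not decided whether $\Uasyn(M,M)<1$ for
small $M$, such as $M=2$. Nor have we decided whether the shortest
signature codes, which carry no messages, have asymptotically equal
lengths for the two kinds of access.

\end{document}
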